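# Fixed feedback weights let linear networks learn through planar rotations up to a critical angle

Claude

*Autonomous unpublished manuscript*

**Feedback alignment sends errors to hidden neurons through fixed random weights, but it assumes that each output neuron receives its own error. We ask how far this assumption can be relaxed. We study linear networks learning in continuous time whose outputs pass through an unknown rotation, by an angle θ in one plane, before the error is measured. With two outputs, backpropagation is unstable beyond 90°. We prove that the limit for unmodified feedback alignment is θ\* = 180° − arcsin(1/3) ≈ 160.53°. With one hidden layer and θ < θ\*, θ ≠ 90°, the error tends to zero for every linear target, initial state, nonsingular input covariance and feedback matrix of full column rank. For θ > θ\*, with white inputs and wide random feedback, an open set of targets drives the weights from zero to infinity in finite time, with high probability. With two outputs and balanced initial weights, the same angle separates convergence in time average from possible divergence at every depth.**

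---

Errors are often observed far from the neurons that cause them. A motor command passes through muscles, limbs and sometimes tools before its result can be compared with a goal. This transformation, called the plant, determines which change of command would reduce the error. A learner that ignores it can make its errors worse. If a cursor is rotated by more than 90° relative to the hand, for example, the usual correction moves it away from the target.

Lillicrap et al.¹ showed that a related problem inside a network has a simple solution. Their algorithm, feedback alignment, teaches hidden neurons through a fixed random matrix. They proved that it zeroes the error of a linear network with one hidden layer, white inputs and feedback of full column rank, provided that a conserved matrix vanishes, as it does for zero initial weights. Later analyses treated other initial weights and deep chains², decoupled deep linear networks³, low-rank problems⁴ and some nonlinear networks⁵,⁶. In all of these, the output layer follows the true gradient. When an unknown plant removes that guarantee, the established remedies add machinery. They learn a model of the plant⁷ or its derivatives⁸, or they search through feedback gains⁹,¹⁰.

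Here we determine how much rotation in one plane a linear network can tolerate with no added machinery. We keep the original algorithm, with one learning rate for all synapses. Its convergence guarantee survives well beyond 90°, where the output layer on its own would increase the error. It then fails at an exact angle, which we identify by a counterexample and a matching convergence proof.

## Results

**Feedback alignment learns through rotations beyond 90°.** Consider a network with hidden weights $A$ and output weights $W$, followed by a fixed plant $P$. For a linear target $T$ and input covariance $\Sigma\succ0$, feedback alignment follows

$$\dot W=E\Sigma A^T,\qquad \dot A=BE\Sigma,\qquad E=T-PWA. \tag{1}$$

The feedback matrix $B$ is fixed, and neither update uses $P$ except through the observed error. Theorem 1 of ref. 1 concerns $P=I$ and $\Sigma=I$.

We let $P$ rotate one plane of the output space by $\theta\in[0,\pi]$. On the orthogonal complement it may act by any matrix with positive definite symmetric part. This includes every rotation in two or three dimensions. Define

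$$\theta^*=\pi-\arcsin(1/3)\approx160.53^\circ .$$

If $B$ has full column rank and $\theta<\theta^*$, then the weights stay bounded for every target and every initial state. If also $\theta\ne\pi/2$, the error tends to zero (Theorem 1, Supplementary Note 3).

Backpropagation does not share this tolerance. Take any smooth network with two outputs, trained on a finite data set by backpropagating the observed error with no knowledge of $P$. Let $D_x$ be the derivative of its output with respect to its weights at input $x$. At a state of zero error, the learning dynamics have Jacobian $-\sum_xD_x^TPD_x$, whose trace is

$$-\cos\theta\sum_x\|D_x\|^2 .$$

For $\theta>\pi/2$, every such state with some $D_x\neq0$ is therefore linearly unstable. Between 90° and $\theta^*$, fixed feedback succeeds where exact weight transport is unstable.

**The guarantee ends at the critical angle.** Take white inputs, zero initial weights and a rank-one target in the rotated plane. Suppose that the two feedback vectors for this plane are orthogonal and equally long. For every $\theta\ge\theta^*$, the weights reach infinity in finite time (Theorem 2, Supplementary Note 4).

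For $\theta>\theta^*$ the failure survives small changes to the feedback, the target and the initial weights. If $B$ has independent, identically distributed entries with mean zero and finite positive variance, it occurs with probability tending to one as the hidden layer widens. Thus the angle in Theorem 1 cannot be increased, even for wide random feedback and initial weights near zero.

**Depth does not move the critical angle.** Now take two outputs and $L\ge2$ layers of weights, with feedback of rank two reaching every layer. Suppose that the initial weights are balanced, meaning that the conserved matrix of ref. 1 vanishes at each layer. Zero weights are balanced.

For $\theta<\theta^*$, the solution exists for all time and the time average of $E$ tends to zero, for every target. For $\theta\ge\theta^*$, there is an explicit balanced solution, with isometric feedback and zero target, that diverges in finite time (Theorem 3, Supplementary Note 5).

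**Origin of the critical angle.** The following picture motivates the proofs. Take two outputs, zero initial weights and $B^TB=I$. The conservation law of ref. 1 forces the symmetric part of $WB$ to be positive semidefinite, but leaves its antisymmetric part free. Hence $WB$ can turn through a quarter of a revolution and no further.

Beyond 90°, learning makes $W$ spiral outwards. The turning of $WB$ opposes the rotation of the plant. Since only a limited amount of turning is available, growth must stop if it is always accompanied by turning.

The hidden activity can defeat this mechanism by rotating along with the error. The output layer accumulates products of past errors and past activities. When both grow and rotate steadily, the output differs from the current error by a complex factor proportional to

$$1+\frac1{1+i\lambda},$$

where $\lambda$ compares the speed of rotation with the speed of growth. This factor lies on the circle with centre $3/2$ and radius $1/2$, so its argument is at most $\arcsin(1/3)$. Steady growth needs that argument and the plant's rotation to add up to 180°. Supplementary Note 2 shows that no other pattern of hidden activity does better.

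## Discussion

Lillicrap et al. showed that feedback alignment is not a gradient flow, and identified this as an obstacle to proving convergence¹. In our setting the same property is useful. With two outputs and $\theta>90^\circ$, a solution with $W=B^T$ has the same linearization as backpropagation and is unstable. Stable learning there requires imperfect alignment.

The results also bear on how motor experiments are interpreted. Adaptation to a rotation beyond 90° does not by itself show that a learner has changed its feedback pathway, because a hidden layer with fixed feedback can suffice. Mirror reversal can still make this model diverge (Supplementary Note 4). Humans also learn the two transformations differently¹¹, although we make no claim that they use this mechanism.

Several questions remain. At exactly 90° we prove convergence only in time average, and the same is true of our result for deeper networks. The threshold describes the worst case, so particular tasks may be learnable above it. We do not treat nonlinear neurons, finite learning rates, or plants that rotate several planes beyond 90°.

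## Methods

**Learning dynamics.** For an input $x$, the observed error is $e=Tx-PWAx$. The updates are $\Delta W\propto e(Ax)^T$ and $\Delta A\propto Bex^T$. Averaging over inputs with $\Sigma=\mathbb E[xx^T]$ and taking the limit of small steps gives equation (1).

**Notation.** Matrix norms and inner products are Frobenius. We identify the rotated plane with $\mathbb C$. The rotation $R$ is multiplication by $\rho=e^{i\theta}$, and $J$ is multiplication by $i$. We write $\sigma=\sin\theta$ and $\gamma=-\cos\theta$.

Every real $2\times2$ matrix acts as $Nv=\mu v+\nu\bar v$ for unique $\mu,\nu\in\mathbb C$, and

$$\det N=|\mu|^2-|\nu|^2,\qquad \|N\|^2=2(|\mu|^2+|\nu|^2).$$

Positive constants $c$ and $C$, and those implied by $O(\cdot)$ and $\asymp$, may depend on the problem and the initial weights but not on time.

---

## Supplementary Note 1. Reduction to the rotated plane

Throughout Notes 1–4, $B$ has full column rank and $P=P_a\oplus P_b$, where $P_a=R$ and $P_b+P_b^T\succ0$. The second block may be absent. The subscripts $a$ and $b$ select the corresponding rows of $W$, $T$ and $E$, and columns of $B$.

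Define

$$Z(t)=\int_0^tE\Sigma,\qquad M(t)=\int_0^t\dot ZZ^T,$$

and split them in the same way. These are versions of the alignment matrices of ref. 12. Integrating (1) gives

$$A=A(0)+BZ,\qquad W=W(0)+ZA(0)^T+MB^T,\qquad M+M^T=ZZ^T. \tag{2}$$

The last identity is the conservation law of ref. 1 in these coordinates.

As in the perceptron convergence proof¹³, we compare a squared norm with a linear measure of progress. For $j\in\{a,b\}$ we have $W_jA=P_j^{-1}(T_j-E_j)$, so

$$F_j=\tfrac12\|W_j\|^2-\langle Z_j,P_j^{-1}T_j\rangle\quad\text{satisfies}\quad \dot F_j=-\langle E_j\Sigma,P_j^{-1}E_j\rangle. \tag{3}$$

**Lemma 1.** *On the interval of existence, $Z_b$, the row block $M_b$ and $\int\|E_b\|^2$ are bounded. The bounds are uniform over bounded sets of targets and initial weights.*

*Proof.* The symmetric part of $P_b^{-1}$ is positive definite, so $\dot F_b\le-c\|E_b\|^2$. By (2), $\|Z_b\|^2=2\operatorname{tr}M_{bb}\le C\|M_b\|$. Full column rank gives $\|M_bB^T\|\ge c\|M_b\|$. Hence $F_b\ge c\|M_b\|^2-C$, and the claims follow. ∎

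For the rotated plane, put

$$X=Z_a,\qquad G=B_a^TB_a,\qquad M_{aa}=\tfrac12XX^T-\kappa J .$$

The last equation defines the scalar $\kappa$. By Lemma 1, $M_{ab}=XZ_b^T-M_{ba}^T=O(1+\|X\|)$. Therefore

$$A=B_aX+O(1),\qquad W_a=M_{aa}B_a^T+O(1+\|X\|). \tag{4}$$

Since $\|X\|^2=2\operatorname{tr}M_{aa}$, we obtain

$$\dot X=E_a\Sigma,\qquad \dot M_{aa}=\dot XX^T,\qquad E_a=-RM_{aa}GX+O(1+\|M_{aa}\|). \tag{5}$$

## Supplementary Note 2. A bounded angle that increases with the weights

Fix a positive definite $2\times2$ matrix $G$ and consider the cone

$$\mathcal K=\{YG^{1/2}:\ Y+Y^T\succeq0,\ Y\ne0\}.$$

Every $N\in\mathcal K$ has $\det N\ge0$. Thus $\mu\ne0$ and $r=|\nu|/|\mu|\le1$.

Moreover, $\mu$ is never a negative real number on $\mathcal K$. If it were, some $N+\lambda G^{1/2}$ with $\lambda>0$ would have both $\mu=0$ and positive determinant. For $\sigma>0$ we can therefore define

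$$\Psi(N)=-\arg\mu+\tfrac12\arg(r^2-\rho^2).$$

The first argument is the principal one. The second is a continuous branch on $0\le r\le1$, where $r^2\ne\rho^2$. The function $\Psi$ is smooth near $\mathcal K$ and invariant under positive scaling. Hence it is bounded on $\mathcal K$, and $\nabla\Psi=O(1/\|N\|)$ there.

**Lemma 2.** *If $\sigma>1/3$, there is $c>0$ such that for every $N\in\mathcal K$ and every real matrix $H$ with two rows,*

$$\langle\nabla\Psi(N),-RNHH^T\rangle\ \ge\ c\,\frac{\|NH\|^2+\det N\,\|H\|^2}{\|N\|^2}.$$

*Proof.* Both sides are sums of quadratic forms in the columns of $H$. It suffices to treat one column $h\in\mathbb C$ with $|h|^2=2$. Along $\dot N=-RNhh^T$,

$$\dot\mu=-\rho(\mu+\nu\bar h^2/2),\qquad \dot\nu=-\rho(\nu+\mu h^2/2).$$

Write $\nu\bar h/(\mu h)=re^{i\alpha}$, and set

$$\beta=\theta+\alpha,\qquad f=r^2-\cos2\theta,\qquad g=\sin2\theta,\qquad \Delta=f^2+g^2>0 .$$

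Then $\dot\mu/\mu=-\rho(1+re^{i\alpha})$ and

$$\frac{d}{dt}r^2=-2r\operatorname{Re}\!\big[\rho(e^{-i\alpha}-r^2e^{i\alpha})\big]=2r(f\cos\beta-g\sin\beta).$$

Since $r^2-\rho^2=f-ig$, it follows that

$$\dot\Psi=\sigma+r\sin\beta+\frac{rg}{\Delta}(f\cos\beta-g\sin\beta)=\sigma+\frac{rf}{\Delta}(f\sin\beta+g\cos\beta). \tag{6}$$

Thus $\dot\Psi\ge\sigma-r|f|/\sqrt\Delta$. Expanding with $\cos2\theta=1-2\sigma^2$ gives the identity

$$\sigma^2\Delta-r^2f^2=(1-r^2)\Big[(r^2-\sigma)^2+(3\sigma-1)(\sigma+1)r^2\Big].$$

For $\sigma>1/3$ the bracket is positive on $0\le r\le1$. Hence $\dot\Psi\ge c(1-r)$.

At $r=1$, equation (6) reduces to $\sigma(1+\cos\alpha)$. By smoothness in $r$, we also have $\dot\Psi\ge\sigma(1+\cos\alpha)-C(1-r)$. A convex combination of the two bounds gives

$$\dot\Psi\ge c\,[(1+\cos\alpha)+(1-r)].$$

This proves the lemma, because

$$|Nh|^2=2|\mu|^2\big[(1-r)^2+2r(1+\cos\alpha)\big],\qquad \det N=|\mu|^2(1-r^2),\qquad \|N\|^2\ge2|\mu|^2 .\qquad ∎$$

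## Supplementary Note 3. Convergence below the critical angle (Proof #1)

**Theorem 1.** *Let $P$ and $B$ be as in Note 1, with $0\le\theta<\theta^*$, and let $\Sigma\succ0$. For every $T$ and all initial weights, the solution of (1) exists for all time and is bounded. If $\theta\ne\pi/2$, then $E\to0$.*

At $\theta=\pi/2$, boundedness of $Z$ still gives $t^{-1}\int_0^tE\to0$.

*Proof.* If $\theta<\pi/2$, the proof of Lemma 1 applies to the whole of $P$ and gives boundedness. Suppose then that $\pi/2\le\theta<\theta^*$, so that $\sigma>1/3$. Put

$$s=\operatorname{tr}(X^TGX),\qquad N=M_{aa}G^{1/2},\qquad H=G^{1/2}X\Sigma^{1/2}.$$

Then $N\in\mathcal K$ unless $N=0$. Also $\|N\|\asymp s+|\kappa|$ and $\|H\|^2\asymp s$. We choose a large constant $s_0$, and then a large constant $K$, so that the next three lemmas hold.

**Lemma 3.** *On any time interval where $s\ge s_0$, the norm of $N$ grows by at most a constant factor.*

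For $s\ge1$, equation (5) gives $\dot N=-RNHH^T+O(\|N\|\sqrt s)$. Moreover,

$$\|GX\|\,\|M_{aa}GX\|\ge\langle GX,M_{aa}GX\rangle=\tfrac12\|X^TGX\|^2\ge s^2/4 .$$

So $\|NH\|^2\ge cs^3$. We also have $\det N\ge c\kappa^2$. Lemma 2 now yields $\dot\Psi\ge cs-C\sqrt s$, while $\frac d{dt}\log\|N\|\le Cs$. For large $s_0$, therefore, $\frac d{dt}\log\|N\|\le C\dot\Psi$. The claim follows because $\Psi$ is bounded.

**Lemma 4.** *When $s=s_0$ and $|\kappa|\ge K$, the sign of $\dot s$ is opposite to that of $\kappa$.*

The symmetric part of $RJ$ is $-\sigma I$. For $s\ge1$, equation (5) therefore gives

$$\dot s=2\langle GX,E_a\Sigma\rangle=-2\sigma\kappa\|GX\Sigma^{1/2}\|^2+O(s^2+|\kappa|\sqrt s).$$

The first term has magnitude at least $c|\kappa|s$. It dominates when $s_0$, and then $K$, are large.

**Lemma 5.** *On any time interval where $s\le s_0$ and $|\kappa|\ge K$, the norm of $N$ grows by at most a constant factor.*

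Here (4) and (5) give $A=O(1)$, $W_a=-\kappa JB_a^T+O(1)$, $E_a=O(|\kappa|)$ and $\dot\kappa=O(|\kappa|)$. Differentiating the error,

$$\dot E_a=-R(E_a\Sigma A^TA+W_aBE\Sigma)=\kappa RJGE_a\Sigma+O(\|E_a\|+|\kappa|\,\|E_b\|).$$

Let $D=\langle E_a,GE_a\rangle/\kappa$. For either sign of $\kappa$, and for large $K$,

$$\dot D=-2\sigma\|GE_a\Sigma^{1/2}\|^2+O\!\left(\frac{\|E_a\|^2}{|\kappa|}+\|E_a\|\|E_b\|\right)\le-c\|E_a\|^2+C\|E_b\|^2 .$$

By (3), $\dot F_a=\gamma\|E_a\Sigma^{1/2}\|^2$. So for a large constant $\lambda$, the function $V=F_a+\lambda D$ satisfies $\dot V\le C\|E_b\|^2$. By Lemma 1, its increase over the interval is bounded. The claim follows because $V=\frac12\kappa^2\operatorname{tr}G+O(|\kappa|)$ and $\|N\|\asymp|\kappa|$ here.

We now combine the lemmas. The trajectory starts at $s=\kappa=0$, inside the box $\{s\le s_0,\ |\kappa|\le K\}$. The complement of the box consists of three regions:

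$$\Omega_-=\{s\le s_0,\ \kappa<-K\},\qquad \Omega_0=\{s>s_0\},\qquad \Omega_+=\{s\le s_0,\ \kappa>K\}.$$

Lemma 4 forbids direct passage from $\Omega_0$ to $\Omega_-$ and from $\Omega_+$ to $\Omega_0$. The regions $\Omega_-$ and $\Omega_+$ do not touch. Each excursion from the box therefore visits each region at most once, in the order listed. By Lemmas 3 and 5, $N$ is bounded uniformly over all excursions. By (2) and Lemma 1 all weights are bounded, so the solution exists for all time.

Finally, let $\theta\ne\pi/2$, on either side of $\pi/2$. Since $F_a$ is bounded and $\gamma\ne0$, we have $\int_0^\infty\|E_a\|^2<\infty$. Lemma 1 gives the same for $E_b$. Thus $\|E\|^2$ is integrable and has bounded derivative, so it tends to zero by Barbălat's lemma. ∎

## Supplementary Note 4. Divergence from the critical angle onwards (Proof #2)

**Theorem 2.** *Let $P$ and $B$ be as in Note 1, let $\Sigma=I$, and let $T_0$ be a rank-one target whose range lies in the rotated plane.*

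*(a) If $G$ is a multiple of $I$ and $\theta^*\le\theta\le\pi$, then the solution with $T=T_0$ and zero initial weights becomes unbounded in finite time.*

*(b) For each $\theta\in(\theta^*,\pi]$ there is $\varepsilon>0$, depending only on $\theta$, with the following property. If $\|G/\lambda-I\|\le\varepsilon$ for some $\lambda>0$, then the solution becomes unbounded in finite time for all $(T,A(0),W(0))$ in a neighbourhood of $(T_0,0,0)$.*

Suppose that $B$ has i.i.d. centred entries of finite positive variance. By the law of large numbers, the conditions on $B$ in (b) then hold with probability tending to one as the hidden layer widens.

*Proof.* Equation (1) is invariant under the two scalings

$$(W,B,T)\mapsto(\lambda W,B/\lambda,\lambda T),\qquad (A,W,T,t)\mapsto(\lambda A,\lambda^2W,\lambda^3T,t/\lambda^2),$$

and under rotation of the coordinates in the plane. We may therefore assume that $\|G-I\|\le\varepsilon$, with $G=I$ in (a). We may also assume that $T_0=e_1v^T$, where $e_1$ is the first coordinate vector and $v$ is a unit vector.

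In both parts, $0\le\sigma\le1/3$ and $\gamma\ge2\sqrt2/3$. Put $p=\|X\|^2/4$ and $\xi=\kappa/p$.

*Part (a).* Here $W_b\equiv0$ and $X=zv^T$ with $z\in\mathbb C$. The dynamics are exactly

$$\dot z=1-\rho\big(\tfrac12|z|^2-i\kappa\big)z,\qquad \dot\kappa=-\tfrac12\operatorname{Im}(\dot z\bar z),\qquad z(0)=\kappa(0)=0 .$$

If $\sigma=0$, then $\kappa\equiv0$ and $\dot z=1+z^3/2$, which diverges in finite time. Assume that $\sigma>0$.

Write $z=ue^{-i\varphi}$ and $w=2/u^3$, so that $\dot\kappa=2p\dot\varphi$. Let a prime denote $(2p)^{-1}d/dt$. Then

$$\begin{aligned}(\log u)'&=\gamma-\sigma\xi/2+w\cos\varphi,\\ \varphi'&=\sigma+\gamma\xi/2-w\sin\varphi,\\ \xi'&=\sigma(2+\xi^2)-\gamma\xi-2w(\sin\varphi+\xi\cos\varphi).\end{aligned}\tag{7}$$

We will use the bound $\sigma(2+\xi^2)-\gamma\xi\le(\sqrt2-\xi)^2/3$, valid for $\xi\ge0$.

**Lemma 6.** *The solution reaches $w=1/5$ in finite time, with $0\le\xi<3/4$ throughout.*

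We show that $\dot\varphi>0$, $\varphi<\pi/4$ and $\xi<3/4$ while $w\ge1/5$. All three hold for small $t>0$, because $z=t-\rho t^4/8+O(t^5)$. Up to and including a first failure, $\varphi$ and $\xi$ are nonnegative, and (7) gives

$$(\log u)'\ge0.8+u^{-3},\qquad \varphi'\le17/24 .$$

None of the three conditions can fail:

- The angle obeys $\displaystyle\varphi\le\frac{17}{24}\int_0^{10^{1/3}}\frac{u^2\,du}{1+0.8u^3}<0.65<\frac\pi4$.
- At $\xi=3/4$, we would have $\xi'\le(\sqrt2-\frac34)^2/3-0.3\cos\frac\pi4<0$.
- At a zero of $\dot\varphi=2\sigma p+\gamma\kappa-u^{-1}\sin\varphi$, we would have $\ddot\varphi=2\sigma\dot p+u^{-2}\dot u\sin\varphi>0$.

Since $\dot u\ge1/2$ throughout, the lemma follows.

The solution has now entered the region

$$w\le1/5,\qquad -\sqrt2<\xi<\sqrt2-3w .$$

On its closure, $(\log u)'\ge1/\sqrt2-w>1/2$, so $w$ decreases. Also $|\sin\varphi+\xi\cos\varphi|\le\sqrt3$. On the lower boundary, $\xi'\ge4/3-2\sqrt3\,w>0$. On the upper boundary,

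$$(\xi+3w)'\le3w^2+2\sqrt3\,w-9w\big(\tfrac1{\sqrt2}-w\big)=w\big(12w+2\sqrt3-\tfrac9{\sqrt2}\big)<0 .$$

The solution therefore stays in the region. There $\dot u\ge u^3/4$, so $u$ diverges in finite time.

*Part (b).* We construct an open trapping region. Regard the columns of $X$ as complex numbers $z_j$. The matrix $M_{aa}$ has components $\mu=p-i\kappa$ and $\nu=\frac14\sum_jz_j^2$. Put $q=|\nu|/p\le1$. With $G=I$, the leading terms of (5) give

$$\dot\mu=-2\rho(\mu p+|\nu|^2),\qquad \dot\nu=-2\rho(\mu+p)\nu .$$

Restoring the remainders, for $p\ge1$, $|\xi|\le\sqrt2$ and $q\ge1/2$ we obtain

$$\begin{aligned}(\log p)'&=\gamma(1+q^2)-\sigma\xi+O(\eta),\\ \xi'&=\sigma(1+q^2+\xi^2)-\gamma q^2\xi+O(\eta),\\ (\log q)'&=\gamma(1-q^2)+O(\eta).\end{aligned}$$

Here $\eta=\varepsilon+C_0/\sqrt p$, where $C_0$ is the constant in (5), and the implied constants are absolute.

Since $\theta>\theta^*$, we have $4\sigma<\sqrt2\gamma$. So we can choose $q_0\in(1/2,1)$ such that, for all $q\in[q_0,1]$, the leading part of $\xi'$ is negative at $\xi=\sqrt2$. It is positive at $\xi=-\sqrt2$. The leading part of $(\log q)'$ is positive at $q_0$, and that of $(\log p)'$ is at least $\sqrt2/3$.

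It follows that for small $\varepsilon$, depending only on $\theta$, and for all large $p_0$, depending on $\theta$ and $C_0$, the region

$$\mathcal T(p_0)=\{p>p_0,\ |\xi|<\sqrt2,\ q>q_0\}$$

is forward invariant. Inside it $\dot p\ge cp^2$, so $p$ diverges in finite time.

For the data $(T_0,0,0)$, the planar dynamics depend on $B$ only through $G$, and $C_0$ is absolute. When $G=I$, part (a) gives $q=1$, $|\xi|<\sqrt2$ and $p\to\infty$, so the solution enters $\mathcal T(p_0)$. By continuous dependence, it also enters when $\|G-I\|\le\varepsilon$, after reducing $\varepsilon$ if necessary. It then enters $\mathcal T(p_1)$ for every $p_1$.

Now fix such a $B$. By Lemma 1, one constant $C_0$ serves a bounded neighbourhood of $(T_0,0,0)$. Choose $p_1$ large enough for this constant. By continuous dependence again, all sufficiently close solutions enter $\mathcal T(p_1)$ and diverge. ∎

Mirror reversal is simpler. Suppose that $Pe_1=-e_1$, $\Sigma=I$ and $T=e_1v^T$. From zero weights, $A=zBe_1v^T$ and $W=\frac12z^2e_1e_1^TB^T$, where $\dot z=1+\frac12\|Be_1\|^2z^3$. This diverges for every $B$ of full column rank.

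## Supplementary Note 5. The critical angle in deep networks (Proof #3)

Let the network have two outputs, plant $P=R$, weights $W_1,\dots,W_L$ and feedback matrices $B_1,\dots,B_{L-1}$. Put

$$\bar B_l=B_l\cdots B_{L-1},\qquad \bar B_L=I,\qquad H_0=\Sigma^{1/2},\qquad H_l=W_lH_{l-1}.$$

Feedback alignment follows

$$\dot W_l=\bar B_lE\Sigma^{1/2}H_{l-1}^T,\qquad E=T-RW_L\cdots W_1. \tag{8}$$

Call the weights *balanced* if

$$B_lW_{l+1}+W_{l+1}^TB_l^T=W_lW_l^T\qquad(1\le l<L). \tag{9}$$

The two sides have equal derivatives under (8), so balance is preserved. Conservation laws of this kind appear in refs 1, 6 and 14.

**Theorem 3.** *Let $L\ge2$.*

*(a) Suppose that $0\le\theta<\theta^*$, $\Sigma\succ0$ and $\bar B_1$ has rank two. For every target and all balanced initial weights, the solution of (8) exists for all time, and as $t\to\infty$,*

$$\frac1t\int_0^tE=O\big(t^{-1+3/2^L}\big).$$

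*(b) Suppose that $\theta^*\le\theta\le\pi$, $\Sigma=I$, $T=0$ and $\bar B_l^T\bar B_l=I$ for all $l$. Then some balanced solution of (8) becomes unbounded in finite time.*

*Proof. Part (a).* Write $B=B_{L-1}$ and $G=B^TB$. If $B^Ty=0$, then (9) gives $W_{L-1}^Ty=0$, and hence $W_Ly=0$. So the columns of $H_{L-1}$ lie in the range of $B$, and $W_L=YB^T$ for some $Y$. By (9), $Y+Y^T\succeq0$.

Put $N=YG^{1/2}$ and $H=G^{-1/2}B^TH_{L-1}$. Then $N\in\mathcal K\cup\{0\}$, and

$$\|N\|=\|W_L\|,\qquad \|H\|=\|H_{L-1}\|,\qquad NH=H_L,\qquad \dot N=-RNHH^T+T\Sigma^{1/2}H^T .$$

**Lemma 7.** *For $0\le l<L$, we have $\|H_l\|^2\le C(1+\|H_{l+1}\|)$.*

This is clear for $l=0$. For $l\ge1$, balance gives $\|W_l^TH_l\|^2=2\langle H_l,B_lH_{l+1}\rangle$. Also $\|H_l\|^2=\langle W_l^TH_l,H_{l-1}\rangle$. By Cauchy–Schwarz and induction,

$$\|H_l\|^3\le C\|H_{l+1}\|\,\|H_{l-1}\|^2\le C\|H_{l+1}\|(1+\|H_l\|),$$

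which implies the claim.

Let $V=\log\|N\|$ if $\theta<\pi/2$. Otherwise let $V=\log\|N\|-\lambda\Psi(N)$, with $\lambda$ a large constant. In both cases $e^V\asymp\|N\|$.

Put $\chi=\|H_L\|/\|N\|$. We have $\frac d{dt}\log\|N\|=\gamma\chi^2+O(\|H\|/\|N\|)$. For $\|N\|\ge1$, Lemmas 2 and 7 give

$$\dot V\le-c\chi^2+C\frac{\|H\|}{\|N\|}\le-c\chi^2+\frac C{\|N\|}+\frac{C\chi^{1/2}}{\|N\|^{1/2}}\le C\|N\|^{-2/3}.$$

The last step maximizes over $\chi$. Thus the derivative of $e^{2V/3}$ is bounded above whenever $\|N\|\ge1$, and so $\|W_L\|\le C(1+t)^{3/2}$.

Taking traces in (9) gives $\|W_l\|^2\le C\|W_{l+1}\|$. Hence the solution exists for all time, and $\|W_1\|\le C(1+t)^{3/2^L}$. The claim follows from

$$W_1(t)-W_1(0)=\bar B_1\Big(\int_0^tE\Big)\Sigma .$$

*Part (b).* Fix a unit input vector $v$. We seek a solution of the form $W_1=\bar B_1zv^T$ and $W_l=\bar B_lM_l\bar B_{l-1}^T$ for $l\ge2$, with $z\in\mathbb C$ and real $2\times2$ matrices $M_l$. Put $h_1=z$ and $h_l=M_lh_{l-1}$. Equation (8) becomes

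$$\dot z=-\rho h_L,\qquad \dot M_{l+1}=\dot z\,h_l^T .$$

We first specify the path, using a parameter $\tau$ and a frequency $\omega$:

$$z(\tau)=e^{(1+i\omega)\tau},\qquad M_{l+1}(\tau)=\int_{-\infty}^\tau z_\tau h_l^T .$$

This path is balanced, because the two sides of (9) have equal derivatives and vanish as $\tau\to-\infty$.

By induction, $h_l$ is a nonzero multiple of $e^{(2^l-1+i\omega)\tau}$, and

$$h_{l+1}=z_\tau|h_l|^2\int_0^\infty e^{-(2^l+i\omega)y}\cos(\omega y)\,dy=\frac{z_\tau|h_l|^2}{2^{l+1}}\left(1+\frac1{1+i\,2^{1-l}\omega}\right).$$

As $\omega$ varies, the last factor traces the circle with centre $3/2$ and radius $1/2$, omitting only the point $1$. Its argument takes every value in $[-\arcsin\frac13,\arcsin\frac13]$.

Since $\theta\ge\theta^*$, we can choose $\omega$ so that this argument equals $\pi-\theta$ when $l=L-1$. Then

$$-\rho h_L=c\,e^{(2^L-2)\tau}z_\tau\qquad\text{for some }c>0 .$$

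Traversing the path at speed $\dot\tau=c\,e^{(2^L-2)\tau}$, from $\tau(0)=0$, therefore solves (8). The parameter $\tau$, and with it $\|W_1\|=e^\tau$, reaches infinity in finite time. ∎
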